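\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title[The probability of the CJT for weakly correlated voters]{On the prior probability of the Condorcet Jury Theorem for weakly correlated voters: a sharp bound for monotone rules of small influence}
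\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jury theorems say when a large group is almost certainly right. We ask how probable that conclusion is a priori, for dependent votes and for any nondegenerate monotone voting rule in which each voter has power at most $\tau$. We assume that the prior is invariant under reversing individual voters, and that the variances of the $\pm1$ votes are uncorrelated under the prior, with means at least $\delta>0$. The only restriction on the dependence between votes is a bound $\lambda\ge1$ on the eigenvalues of their covariance matrix. If $\lambda=o(\log(1/\tau))$, we prove that collective competence is asymptotically dominated in convex order by an explicit Gaussian one-factor law with correlation $1-\delta/2$. In particular, the limiting prior probability that the group errs with probability at most $u$ is at most $u^{\delta/(2-\delta)+o(1)}$ as $u\to0$. For $\delta<1$ the bound is attained by neutral rules that treat voters symmetrically. The logarithmic threshold cannot be raised in general, but for noise stable rules or exchangeable priors $\lambda\tau\to0$ suffices.
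\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Condorcet Jury Theorem and its prior probability}
Condorcet's essay of 1785 considers $n$ voters who must choose between two options, one of which is correct. Write $X_i=1$ if voter $i$ is right and $X_i=-1$ otherwise. The Condorcet Jury Theorem (CJT) states that, if the votes are independent and $\bP(X_i=1)=p>1/2$, then
\begin{equation}\label{eq:cjp}
\lim_{n\to\infty}\bP\Big(\sum_{i=1}^nX_i>0\Big)=1.
\end{equation}
Berend and Paroush \cite{BP} determined which sequences of unequal competences $p_i=\bP(X_i=1)$ satisfy \eqref{eq:cjp}. Since competences are rarely known, Romaniega \cite{Rom} proposed to draw them from a prior and to compute the probability of \eqref{eq:cjp}, the Condorcet Jury Property (CJP). For independent voters he proved that this probability is zero when the prior is centered at $1/2$, and that weights correlated with competence can raise it to one.

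Real voters share sources and talk to each other. Romaniega leaves this case open and names two obstacles. Covariances cannot be drawn independently of competences, so there is no obvious prior. Moreover, the conditions for the CJP are much less well understood under dependence; see \cite{PZ}. Indeed, competences and covariances do not determine how often a group is right \cite{Kan,BGP}. The jury theorems of Ladha \cite{Lad} and Pivato \cite{Piv} allow weak correlation but take individual competence as a hypothesis. Recent work such as \cite{BA,Kar} studies particular mechanisms of dependence.

\subsection{Other voting rules}
One may hope that another rule, with districts, quotas or several tiers, would do better a priori than simple majority. For independent votes, this hope is addressed by the ``Majority is Stablest'' and ``It Ain't Over Till It's Over'' theorems of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. They rest on Borell's Gaussian inequality \cite{Bor} and show that, among rules of small influence, majority is asymptotically the least affected by independent errors. Later proofs and refinements appear in \cite{DMN,EMR,EWW}.

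All these results use independence of the errors across voters. A covariance bound is a far weaker assumption: pairwise independent votes may be supported on just $n+1$ of the $2^n$ profiles. H\"aggstr\"om, Kalai and Mossel \cite{HKM} do study general rules under general dependence, but for voters already known to lean toward one option.

\subsection{Motivation and main results}
We want to know how much confidence a large group can deserve a priori when neither the dependence nor the rule is specified. Instead of selecting one prior, we treat all priors that are indifferent to reversing any single voter and under which the voters are fallible and weakly correlated (Definition \ref{def:prior}). Two parameters matter: a lower bound $\delta$ for the expected variance of a vote, and an upper bound $\lambda$ for the eigenvalues of the covariance matrix. One can think of $\lambda$ as the size of a bloc that votes together.

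For simplicity, consider monotone rules that treat the voters symmetrically and select each option on about half of the profiles. Let $\Phi$ be the standard normal distribution function and $Z$ a standard normal variable.
\begin{itemize}
\item If $\lambda=o(\log n)$, the prior law of collective competence is asymptotically dominated in convex order by that of
\[
\Phi\Big(\sqrt{(2-\delta)/\delta}\;Z\Big).
\]
Hence near-infallibility has vanishing prior probability (Theorem \ref{th:main} and Corollary \ref{cor:tail}).
\item If the rules are noise stable, as majority is, or if the prior is exchangeable, then $\lambda=o(n)$ suffices (Theorem \ref{th:main}).
\item For each $\delta<1$ the limiting law is attained (Theorem \ref{th:attained}). Majority with independent voters gives $\Phi(\sqrt{(1-\delta)/\delta}\,Z)$, so the combined effect of weak dependence and of the choice of rule is, at most, to halve $\delta$.
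\item For every $c>0$, blocs of size $c\log n$ allow a (non-neutral) rule to be exactly infallible with prior probability bounded away from zero. At that size, and for small $\delta$, the comparison also fails for neutral rules (Theorem \ref{th:threshold}).
\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec:not} fixes the notation. Section \ref{sec:main} states the main theorem and discusses its hypotheses, and Section \ref{sec:sharp} states the results on its sharpness. Section \ref{sec:end} contains concluding remarks. The proofs are in Appendices \ref{ap:main} and \ref{ap:sharp}.

\section{Notation and some definitions}\label{sec:not}

An \emph{electorate} is a probability law $P$ for the vector of votes $X\in\{-1,1\}^n$. We write $p_i=P(X_i=1)$ and $v_i=4p_i(1-p_i)$ for the variance of $X_i$, and $\Gamma(P)$ for the covariance matrix of $X$. A \emph{prior} is a probability measure $\mu$ on the set of electorates. Vectors are multiplied coordinatewise. For $\ep\in\{-1,1\}^n$, the law of $\ep X$ is denoted by $P^\ep$.

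A \emph{rule} is a function $f:\{-1,1\}^n\to\{-1,1\}$. It is \emph{monotone} if it is nondecreasing in each vote, \emph{neutral} if $f(-x)=-f(x)$, and \emph{transitive} if it is invariant under a transitive group of permutations of the voters. Its \emph{collective competence} is
\[
M_f(P)=P(f(X)=1),
\]
which is a random variable under the prior. Let $\alpha(f)$ be the fraction of profiles with $f(x)=1$. Expand $f(x)=\sum_T\hat f(T)\chi_T(x)$, where $\chi_T(x)=\prod_{i\in T}x_i$, and define the \emph{maximal power}
\[
\tau(f)=\max_i\sum_{T\ni i}\frac{\hat f(T)^2}{|T|}.
\]
The sum is the Shapley share of voter $i$ in the variance $4\alpha(f)(1-\alpha(f))$ of $f$; see \cite{GP}. Thus $\tau(f)\ge4\alpha(f)(1-\alpha(f))/n$, with equality for transitive rules. Also, $\tau(f)$ is at most the largest influence, or Banzhaf index, $\max_i\sum_{T\ni i}\hat f(T)^2$.

A sequence of rules is \emph{noise stable} if $\sup_n\sum_{|T|>K}\hat f_n(T)^2\to0$ as $K\to\infty$. All weighted majority rules have this property \cite{BKS}. Limits in $n$ may be taken along any infinite set of integers.

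Let $\phi=\Phi'$. For $\alpha,\rho\in(0,1)$ put
\begin{equation}\label{eq:V}
V_{\alpha,\rho}=\Phi\Big(\frac{\Phi^{-1}(\alpha)+\sqrt\rho\,Z}{\sqrt{1-\rho}}\Big).
\end{equation}
This variable has mean $\alpha$. Its law is known in credit risk as the Vasicek distribution \cite{Vas}.

\section{On the a priori competence of dependent voters}\label{sec:main}

\subsection{Preliminary example}
Take independent voters whose competences are i.i.d.\ and symmetric about $1/2$, with $\E v_i=\delta\in(0,1)$. Given the competences, $\sum X_i$ has mean $A=\sum(2p_i-1)$ and variance $S^2=\sum v_i$. Under the prior, $A/\sqrt n$ is asymptotically normal with variance $1-\delta$, and $S^2/n\to\delta$. By the Berry--Esseen theorem the competence of simple majority is $\Phi(A/S)+o(1)$, which converges in law to $V_{1/2,1-\delta}$.

Suppose instead that each $p_i$ is $0$ or $1$ with equal probability. Then, for every odd $n$, majority is infallible with prior probability $1/2$. The CJP still has measure zero \cite{Rom}, because the outcome keeps changing as voters are added. A statement about infinite sequences therefore does not tell us how far to trust one large jury. For that we need the law of $M_f$ at size $n$.

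\subsection{The CJT and measures on the set of electorates}

\begin{definition}\label{def:prior}
A prior $\mu$ is \emph{unbiased} if it is invariant under $P\mapsto P^\ep$ for every $\ep\in\{-1,1\}^n$. For $\delta\in(0,1]$ and $\lambda\ge1$, the class $\cU_n(\delta,\lambda)$ consists of the unbiased priors such that
\begin{enumerate}
\item[(i)] $v_1,\dots,v_n$ are pairwise uncorrelated under $\mu$, and each has mean at least $\delta$;
\item[(ii)] $\mu$-almost surely, the largest eigenvalue of $\Gamma(P)$ is at most $\lambda$.
\end{enumerate}
\end{definition}

The first part of (i) holds whenever the competences are drawn independently, and also when the $v_i$ are fixed numbers. Voters with $p_i\in\{0,1\}$, as in the Miracle of Aggregation, are allowed. No bound is imposed on the dependence among three or more votes.

\begin{theorem}\label{th:main}
Let $\delta\in(0,1]$ and $\rho=1-\delta/2$. Let $\mu_n\in\cU_n(\delta,\lambda_n)$, and let $f_n$ be monotone rules with $\alpha(f_n)\to\alpha\in(0,1)$ and $\tau_n=\tau(f_n)$. Assume one of the following:
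\begin{enumerate}
\item[(a)] $\lambda_n=o(\log(1/\tau_n))$;
\item[(b)] $\lambda_n\tau_n\to0$ and $(f_n)$ is noise stable;
\item[(c)] $\lambda_n\tau_n\to0$ and each $\mu_n$ is invariant under all permutations of the voters.
\end{enumerate}
Then, for every continuous convex function $\Psi:[0,1]\to\mathbb R$,
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\int\Psi(M_{f_n})\,d\mu_n\le\E\,\Psi(V_{\alpha,\rho}).
\end{equation}
\end{theorem}

For transitive rules, (a) reads $\lambda_n=o(\log n)$, and $\lambda_n\tau_n\to0$ reads $\lambda_n=o(n)$. The latter is the usual condition of vanishing average covariance \cite{Lad,Piv}, taken in absolute value and uniformly over the prior. Indeed, the operator norm satisfies $\|\Gamma\|^2\le\sum_{i,j}|\Gamma_{ij}|\le n\sqrt{n\|\Gamma\|}$.

\begin{corollary}\label{cor:tail}
Under the hypotheses of Theorem \ref{th:main}, for $0<u<1/2$,
\[
\limsup_{n\to\infty}\mu_n(M_{f_n}\ge1-u)\le2\,\bP(V_{\alpha,\rho}>1-2u),
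\]
and the right side is $u^{\delta/(2-\delta)+o(1)}$ as $u\to0$. If the $\mu_n$ are induced by a single prior $\mu$ on infinite electorates, then $\mu(M_{f_n}\to1)=0$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} to $\Psi(x)=(x-1+2u)_+$, which lies between $u\one_{\{x\ge1-u\}}$ and $2u\one_{\{x>1-2u\}}$. By \eqref{eq:V} and the Gaussian tail estimate, $\bP(V_{\alpha,\rho}>1-2u)=u^{(1-\rho)/\rho+o(1)}$. Finally, Fatou's lemma gives $\mu(M_{f_n}\to1)\le\liminf_n\mu_n(M_{f_n}\ge1-u)$ for every $u$.
\end{proof}

For uniformly distributed competences, $\delta=2/3$ and the bound is $u^{1/2+o(1)}$. For $\delta=1$ and $\alpha=1/2$, the dominating law is uniform on $[0,1]$.

The proof reveals, in random order, which voters the prior has reversed. Along the way it follows a Gaussian potential of the conditional winning probabilities of \emph{all} possible runs of the election. Gaussian potentials are used for independent noise in \cite{MN,Eld,DMN}. The random order, and the use of hypercontractivity to keep the steps small, follow \cite{EWW}. What replaces independence is Lemma \ref{lem:step}. The potential reweights the runs, and by (ii) a bounded reweighting can appreciably shift the marginals of only $O(\lambda)$ voters. For a monotone rule, control of these marginals turns out to be enough.

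\subsection{On the choice of the prior}

\begin{example}
Independent voters with i.i.d.\ symmetric competences, not concentrated on $\{0,1\}$, give a prior in $\cU_n(\delta,1)$. Further, any fixed electorate with all $v_i\ge\delta$ and $\|\Gamma\|\le\lambda$ gives a prior in $\cU_n(\delta,\lambda)$ when each voter is reversed with probability $1/2$. If the votes are pairwise independent, one can take $\lambda=1$.
\end{example}

\begin{example}
Although covariances cannot be drawn independently of competences, a copula can. Draw i.i.d.\ symmetric competences. Independently, draw a correlation matrix $\Sigma$ with $\|\Sigma\|\le\lambda$ from a law invariant under $\Sigma_{ij}\mapsto\ep_i\ep_j\Sigma_{ij}$. Let $G\sim\mathcal N(0,\Sigma)$ and set $X_i=1$ when $G_i\le\Phi^{-1}(p_i)$. This prior is unbiased. Condition (ii) follows by expanding each $X_i$ in Hermite polynomials, because the entrywise powers of $\Sigma$ have norm at most $\|\Sigma\|$.
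\end{example}

\begin{remark}
Weak correlation is needed only after conditioning on common causes. Suppose each $P$ is a mixture of electorates $P_\omega$, and the overall law of $P_\omega$ satisfies the hypotheses. By Jensen's inequality, \eqref{eq:main} then holds for $P$ too.
\end{remark}

\begin{remark}
For independent voters, \cite{Rom} needs only that competences have mean $1/2$, which is weaker than unbiasedness. Under dependence such a condition is not enough. For odd $n$, give prior mass $1/2$ to the uniform law on $\{\sum x_i>0\}$ and $1/2$ to the uniform law on $\{\sum x_i<0\}$. All profiles are then equally likely a priori, $\lambda=1$ and $v_i\to1$. Yet majority is infallible with prior probability $1/2$.

Monotonicity is needed as well. Let $n$ be even, let pairs of voters share independent fair signs, and reverse voters at random. Then $\lambda=2$ and $\delta=1$, but the transitive rule $\prod x_i$ has competence $0$ or $1$.
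\end{remark}

\section{The bound is attained and the logarithmic threshold is exact}\label{sec:sharp}

Split $n=mw$ voters into $m$ districts of size $w$, with $m$ and $w$ odd. Let $H(x)$ be the number of districts unanimous for $1$ minus the number unanimous for $-1$, and put
\begin{equation}\label{eq:F}
F_{m,w}(x)=\sign\Big((n+1)H(x)+\sum_{i=1}^nx_i\Big).
\end{equation}
The option with more unanimous districts wins, and simple majority breaks ties. This rule is monotone, neutral and transitive. It is a neutral variant of the tribes function of Ben-Or and Linial \cite{BL}.

\begin{theorem}\label{th:attained}
Let $\delta\in(0,1)$, and let $\Lambda_n\to\infty$ arbitrarily slowly. For infinitely many $n$ there are priors $\mu_n\in\cU_n(\delta,\Lambda_n)$ and rules $f_n$ of the form \eqref{eq:F} such that $M_{f_n}$ converges in law to $V_{1/2,\,1-\delta/2}$.
\end{theorem}

Equality therefore holds in \eqref{eq:main} for all $\Psi$ at once, and the exponent in Corollary \ref{cor:tail} is optimal. The factor $1/2$ has a simple explanation. An error in a single vote changes its contribution from $1$ to $-1$. A shared error in a unanimous district can instead change the district's contribution from $1$ to $0$.

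\begin{theorem}\label{th:threshold}
Let $c>0$. Each of the following holds along an infinite set of $n$.
\begin{enumerate}
\item[(i)] There are priors $\mu_n\in\cU_n(1,c\log n)$ and monotone transitive rules with $\alpha(f_n)\to1/2$ such that $\liminf_n\mu_n(M_{f_n}=1)>0$.
\item[(ii)] If $\delta$ is small enough in terms of $c$, there are priors $\mu_n\in\cU_n(\delta,c\log n)$ and monotone, neutral, transitive rules for which \eqref{eq:main} fails with $\Psi(x)=x^2$.
\end{enumerate}
\end{theorem}

Tribes also mark the logarithmic threshold for random restrictions in \cite{EWW}.

\section{Concluding remarks}\label{sec:end}

Within the range of Theorem \ref{th:main}, neither dependence between voters nor the design of the rule makes infallibility likely a priori. Information about competence, in contrast, remains effective. Suppose that the $p_i$ are i.i.d., symmetric and not almost surely $1/2$, and that $\lambda_n=o(n)$. Give voter $i$ the weight $W(p_i)$, with $W$ positive, bounded and strictly increasing. The weighted vote has conditional mean $n(\E[W(p)(2p-1)]+o(1))$, where the expectation is positive by symmetry, and conditional variance $O(\lambda_nn)$. By Chebyshev's inequality its competence tends to one in prior probability. So the contrast found in \cite{Rom} for independent voters persists.

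One case remains open here: neutral transitive rules that are not noise stable, under non-exchangeable priors, with $\lambda_n$ at least of order $\log n$ but $o(n)$. Theorem \ref{th:threshold}(ii) shows that the Gaussian comparison can fail there. However, the infallible rule of Theorem \ref{th:threshold}(i) is not neutral, and we do not know whether near-infallibility still has vanishing prior probability for neutral rules.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{ap:main}

We use two classical facts about the uniform measure on a discrete cube. Harris's inequality \cite{Har} says that a nondecreasing and a nonincreasing function have nonpositive covariance. The hypercontractive inequality \cite[Chapters 9 and 10]{OD} says that
\begin{equation}\label{eq:hyper}
(\E|G|^r)^{2/r}\le\sum_T(r-1)^{|T|}\hat G(T)^2\qquad(r\ge2).
\end{equation}

\subsection{The potential}
The Bernstein polynomials of a continuous convex function are convex and converge to it uniformly, so we may assume that $\Psi$ is a polynomial, convex on $[0,1]$. Fix $\eta\in(0,1/2)$. Constants denoted by $C$ depend only on $\delta$, $\eta$ and $\Psi$. We drop the index $n$. Each of (a), (b), (c) implies $\lambda\tau\to0$, so we assume $\lambda\tau\le1$.

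Draw $Q$ from $\mu$ and, independently, a uniform $\ep\in\{-1,1\}^n$. Since $\mu$ is unbiased, $Q^\ep$ has law $\mu$. Given $Q$, let $s,s'$ be independent samples from $Q$, independent of $\ep$. We write $\av{\cdot}$ for the average over $s,s'$ alone, $\E_Z$ for the average over $Z$ alone, and $\E$ for the full expectation. Put
\[
g=\eta+(1-2\eta)\frac{1+f}2,
\]
extended multilinearly to $[-1,1]^n$. Then $g$ takes values in $[\eta,1-\eta]$, its partial derivatives $\partial_ig$ are nonnegative, and $\hat g(T)^2\le\hat f(T)^2$ for $T\ne\emptyset$. Moreover,
\begin{equation}\label{eq:reg}
|M_f(Q^\ep)-\av{g(\ep s)}|\le\eta,\qquad|g(0)-\alpha(f)|\le\eta.
\end{equation}

Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of everything else. Define
\[
z_i(t)=\ep_i\one_{\{U_i\le t\}},\qquad x(t)=z(t)s.
\]
Given $(Q,s)$, the vector $\ep s$ is uniform. Hence \emph{$x(t)$ is independent of $(Q,s)$}. Its coordinates are independent, and equal $1,-1,0$ with probabilities $t/2,\,t/2,\,1-t$.

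Write $h(N,Z)=\Phi\big((\Phi^{-1}(N)+\sqrt\rho Z)/\sqrt{1-\rho}\big)$. For $z\in[-1,1]^n$ define the potential
\[
J(z)=\E_Z\Psi\big(\av{h(g(zs),Z)}\big),
\]
which also depends on $Q$. Since $\E_Zh(N,Z)=N$, Jensen's inequality gives the first relation in
\begin{equation}\label{eq:ends}
\Psi(\av{g(zs)})\le J(z),\qquad J(0)=\E\Psi(V_{g(0),\rho}).
\end{equation}
We will show that $\E J(z(t))$ hardly increases until $t$ is close to $1$.

Let
\[
c_i=\frac{1+\av{s_i}s_i}2
\]
be the $Q$-probability of the value taken by $s_i$. Then $\av{c_i}=1-v_i/2$, so $\bar c_i:=\E c_i\le\rho$. Finally, fix $\theta\in(0,1]$ and set
\[
r=2+\frac\theta6,\qquad\kappa=1-\frac2r\in\Big[\frac\theta{18},\frac\theta{12}\Big].
\]
Norms of vectors are taken with respect to counting measure.

\subsection{Revealing one voter}

\begin{lemma}\label{lem:step}
Fix $Q$ satisfying \textup{(ii)} and $z\in\{-1,0,1\}^n$. Put $a_i=(\partial_ig(zs))^2\one_{\{z_i=0\}}$, and let $e_i$ be the $i$-th unit vector. Then
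\[
\sum_{i:z_i=0}\Big(\frac{J(z+e_i)+J(z-e_i)}2-J(z)\Big)\le C\av{\lambda^\kappa\|a\|_{r/2}+\Big|\sum_ia_i(c_i-\bar c_i)\Big|}.
\]
\end{lemma}

\begin{proof}
Let $N=g(zs)$. If $z_i=0$ and $|y|\le1$, then $g((z+ye_i)s)=N+ys_i\partial_ig(zs)$ lies in $[\eta,1-\eta]$. On that interval the first three $N$-derivatives of $h$ are bounded uniformly in $Z$. Taylor's theorem and H\"older's inequality give
\begin{equation}\label{eq:taylor}
\frac{J(z+e_i)+J(z-e_i)}2-J(z)\le\frac12\partial_i^2J(z)+C\av{a_i^{3/2}}.
\end{equation}
The $a_i$ are the squares of the first-level Fourier coefficients of a restriction of $g$, so $\|a\|_1\le1$. As $r\le3$, it follows that $\sum_ia_i^{3/2}\le\|a\|_{3/2}\le\|a\|_{r/2}$. This bounds the sum of the remainders.

To compute the second derivative, put
\[
\xi=\Phi^{-1}(N),\qquad k=\frac1{\sqrt{1-\rho}}\,\phi\Big(\frac{\xi+\sqrt\rho Z}{\sqrt{1-\rho}}\Big),\qquad\gamma_i=\frac{\partial_ig(zs)}{\phi(\xi)}\ge0.
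\]
Direct differentiation gives
\[
h_N=\frac k{\phi(\xi)},\qquad h_Z=\sqrt\rho\,k,\qquad
\phi(\xi)^2h_{NN}=-\frac{\rho\xi+\sqrt\rho Z}{1-\rho}\,k=h_{ZZ}-Zh_Z.
\]
With $\Psi'$ and $\Psi''$ evaluated at $\av h$, Gaussian integration by parts yields
\begin{align}
\partial_i^2J(z)&=\E_Z\Big[\Psi''\av{ks_i\gamma_i}^2+\Psi'\av{(h_{ZZ}-Zh_Z)\gamma_i^2}\Big]\notag\\
&=\E_Z\Big[\Psi''\big(\av{ks_i\gamma_i}^2-\rho\av k\av{k\gamma_i^2}\big)\Big].\label{eq:second}
\end{align}

Now let $\one_\pm=\one_{\{s_i=\pm1\}}$ and $d_i=\av{ks_i}-\av k\av{s_i}$, so that $\av{k\one_\pm}=\av k\av{\one_\pm}\pm d_i/2$. By monotonicity, both numbers $\av{k\gamma_i\one_\pm}$ are nonnegative. The square of their difference is therefore at most the sum of their squares. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
\av{ks_i\gamma_i}^2\le\sum_\pm\av{k\one_\pm}\av{k\gamma_i^2\one_\pm}\le\av k\av{k\gamma_i^2c_i}+\frac{|d_i|}2\av{k\gamma_i^2}.
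\end{equation}
Insert this in \eqref{eq:second}, and use $\Psi''\ge0$ and $\bar c_i\le\rho$:
\begin{equation}\label{eq:sum}
\sum_{i:z_i=0}\partial_i^2J(z)\le\E_Z\bigg[\Psi''\av{\frac k{\phi(\xi)^2}\Big(\av k\sum_ia_i(c_i-\bar c_i)+\frac12\sum_ia_i|d_i|\Big)}\bigg].
\end{equation}

The factors $\Psi''$, $k$ and $\phi(\xi)^{-2}$ are nonnegative and bounded by $C$. In particular $k\le K:=(1-\rho)^{-1/2}$, whence $|d_i|\le K$. The number $\|d\|_2^2$ is the covariance under $Q$ of $k$ and $\sum d_is_i$. By (ii) it is at most $K\sqrt\lambda\,\|d\|_2$, so $\|d\|_2^2\le K^2\lambda$. Since $1/\kappa\ge2$, these two bounds give $\|d\|_{1/\kappa}\le K\lambda^\kappa$. The exponents $1/\kappa$ and $r/2$ are conjugate, so $\sum a_i|d_i|\le K\lambda^\kappa\|a\|_{r/2}$. Together with \eqref{eq:taylor} and \eqref{eq:sum}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:conc}
For every fixed $a\in[0,\infty)^n$ we have $\E\big|\sum_ia_i(c_i-\bar c_i)\big|\le2\lambda^\kappa\|a\|_{r/2}$.
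\end{lemma}

\begin{proof}
For a fixed vector $b$, conditioning on $Q$ and using (ii) and (i) gives
\[
\Var\sum_ib_ic_i\le\frac\lambda4\|b\|_2^2+\frac14\Var\sum_ib_iv_i\le\lambda\|b\|_2^2.
\]
By homogeneity assume $\|a\|_{r/2}=1$, and split the sum at the level $A=\lambda^{-2/r}$. Since $|c_i-\bar c_i|\le1$, the terms with $a_i>A$ contribute at most $A^{1-r/2}=\lambda^\kappa$. By the variance bound, the other terms contribute at most $(\lambda A^{2-r/2})^{1/2}=\lambda^\kappa$ in expectation.
\end{proof}

\subsection{Summing the errors}

\begin{lemma}\label{lem:hyper}
Let $a_i(t)=(\partial_ig(x(t)))^2\one_{\{x_i(t)=0\}}$. Then
\[
\int_0^{1-\theta}\lambda^\kappa\,\E\|a(t)\|_{r/2}\,\frac{dt}{1-t}\le3(\lambda\tau)^{\theta/18}.
\]
\end{lemma}

\begin{proof}
Condition on $S=\{j:U_j\le t\}$. By \eqref{eq:hyper},
\[
\E\big[|\partial_ig(x(t))|^r\,\big|\,S\big]^{2/r}\le\sum_{T\ni i}(r-1)^{|T|-1}\hat g(T)^2\one_{\{T\setminus\{i\}\subset S\}}.
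\]
Take the $L^{r/2}$ norm in $S$ and apply Minkowski's inequality. The indicator has norm $t^{2(|T|-1)/r}$. For $t\le1-\theta$, concavity of $t^{2/r}$ gives
\[
(r-1)t^{2/r}\le t^{2/r}+\frac\theta6\le1-\frac23(1-t)+\frac{1-t}6=\frac{1+t}2.
\]
Consequently,
\[
\big(\E|\partial_ig(x(t))|^r\big)^{2/r}\le I_i(t):=\sum_{T\ni i}\hat g(T)^2\Big(\frac{1+t}2\Big)^{|T|-1}.
\]
A closely related inequality for random restrictions is \cite[(1.1)]{EWW}.

Since $jy^{j-1}\le1/(1-y)$ for integers $j\ge1$ and $0\le y<1$, we have $I_i(t)\le2\tau/(1-t)$. The sum $I(t)=\sum_iI_i(t)$ satisfies $\int_0^1I(t)\,dt\le2\sum_{T\neq\emptyset}\hat g(T)^2\le1/2$. As $\partial_ig$ does not depend on the $i$-th coordinate, Jensen's inequality gives
\[
\E\|a(t)\|_{r/2}\le\Big((1-t)\sum_iI_i(t)^{r/2}\Big)^{2/r}\le(1-t)^{1-\kappa}\Big(\frac{2\tau}{1-t}\Big)^\kappa I(t)^{1-\kappa}.
\]
The integrand in the lemma is thus at most $(2/\theta^2)^\kappa(\lambda\tau)^\kappa(1+I(t))$. Finally, $(2/\theta^2)^{\theta/12}\le2$ and $(\lambda\tau)^\kappa\le(\lambda\tau)^{\theta/18}$.
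\end{proof}

Given $Q$, the process $z(t)$ is a finite Markov chain in which each zero coordinate jumps to a uniform sign at rate $1/(1-t)$. So $\frac d{dt}\E J(z(t))$ equals $1/(1-t)$ times the expectation of the left side in Lemma \ref{lem:step}. The vector $a(t)$ is a function of $x(t)$, and hence is independent of $(c_i)$, which is a function of $(Q,s)$. We may therefore apply Lemma \ref{lem:conc} conditionally on $a(t)$. Integrating with Lemma \ref{lem:hyper}, we obtain
\begin{equation}\label{eq:first}
\E J(z(1-\theta))\le J(0)+C(\lambda\tau)^{\theta/18}.
\end{equation}

\subsection{The last voters}
Let $D=\{i:s_i\ne s_i'\}$, and define
\[
\beta_T=\E\big[(1-\theta)^{|T\cap D|}-(1-\theta)^{|T|}\big],\qquad\cE(\theta)=\sum_{T\ne\emptyset}\hat f(T)^2\beta_T.
\]

\begin{lemma}\label{lem:last}
With $z=z(1-\theta)$, we have $\E\big(\av{g(\ep s)}-\av{g(zs)}\big)^2\le\cE(\theta)$.
\end{lemma}

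\begin{proof}
The variable $\av{g(zs)}$ is the conditional expectation of $\av{g(\ep s)}$ given $(Q,z)$. So the left side equals
\[
\E[g(\ep s)g(\ep s')]-\E[g(zs)g(zs')].
\]
Fix $s$, $s'$ and the unrevealed set $R=\{i:U_i>1-\theta\}$, and average over $\ep$. The second product has mean $\sum_{T\cap R=\emptyset}\hat g(T)^2\chi_T(ss')$.

For the first product, condition on the coordinates of $\ep$ outside $R\cap D$. As functions of $(\ep_is_i)_{i\in R\cap D}$, the factor $g(\ep s)$ is nondecreasing and $g(\ep s')$ is nonincreasing. By Harris's inequality, the mean of the product is at most the mean of the product of the two conditional expectations. This is $\sum_{T\cap R\cap D=\emptyset}\hat g(T)^2\chi_T(ss')$.

The difference is therefore at most the sum of $\hat g(T)^2$ over the sets $T$ that meet $R$ but miss $R\cap D$. Each voter belongs to $R$ independently with probability $\theta$, so this event has probability $\beta_T$.
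\end{proof}

As $h$ is increasing in $N$, we have $\E|V_{\alpha,\rho}-V_{\alpha',\rho}|=|\alpha-\alpha'|$. Combining \eqref{eq:reg}, \eqref{eq:ends}, \eqref{eq:first} and Lemma \ref{lem:last} gives, for every $\theta\in(0,1]$,
\begin{equation}\label{eq:master}
\int\Psi(M_f)\,d\mu\le\E\Psi(V_{\alpha(f),\rho})+C(\lambda\tau)^{\theta/18}+\|\Psi'\|_\infty\big(2\eta+\sqrt{\cE(\theta)}\big).
\end{equation}

\subsection{The choice of $\theta$}
We have $|T\cap D|=\frac12\sum_{i\in T}(1-s_is_i')$. Its conditional mean given $Q$ is $\frac12\sum_{i\in T}v_i$. With $\Gamma=\Gamma(Q)$, its conditional variance is
\[
\frac14\sum_{i,j\in T}\big(\Gamma_{ij}^2+2\av{s_i}\av{s_j}\Gamma_{ij}\big)\le\frac34\lambda|T|.
\]
Here we used that the submatrix of $\Gamma$ indexed by $T$ has eigenvalues in $[0,\lambda]$ and trace at most $|T|$. By (i), the conditional mean has variance at most $|T|/16$. Hence
\begin{equation}\label{eq:D}
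\E|T\cap D|\ge\frac{\delta|T|}2,\qquad\Var|T\cap D|\le\lambda|T|.
\end{equation}
Clearly $\beta_T\le\min\{1,\theta|T|\}$. Applying Chebyshev's inequality to the event $|T\cap D|<\delta|T|/4$, and using $e^{-y}\le1/y$, we also get
\begin{equation}\label{eq:beta}
\beta_T\le\frac4{\delta\theta|T|}+\frac{16\Var|T\cap D|}{\delta^2|T|^2}.
\end{equation}
Let $\omega(y)=\min\{y,20/(\delta^2y)\}$, so that $\int_0^\infty\omega(y)\,dy/y<9/\delta$. Averaging over $\log\theta$ shows that, for any $\theta_0\in(0,1]$ and $L>1$, some $\theta\in[\theta_0/\sqrt L,\theta_0]$ satisfies
\begin{equation}\label{eq:scale}
\sum_{T\ne\emptyset}\hat f(T)^2\,\omega(\theta|T|)\le\frac{18}{\delta\log L}.
\end{equation}

\emph{Case (a).} Take $\theta_0=1/\lambda$ and $L=\lambda^{-1}\log(1/(\lambda\tau))$, which tends to infinity. Choose $\theta$ as in \eqref{eq:scale}. Since $\lambda\le1/\theta$, \eqref{eq:D} and \eqref{eq:beta} give $\beta_T\le\omega(\theta|T|)$, so $\cE(\theta)\to0$. Also $(\lambda\tau)^\theta\le e^{-\sqrt L}\to0$.

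\emph{Case (b).} Take $L=\log(1/(\lambda\tau))$ and $\theta=1/\sqrt L$. Again $(\lambda\tau)^\theta\to0$. For every $K$ we have $\cE(\theta)\le\theta K+\sum_{|T|>K}\hat f(T)^2$, so $\cE(\theta)\to0$ by noise stability.

\emph{Case (c).} The indicators $\one_{\{i\in D\}}$ are exchangeable. By \eqref{eq:D} applied to the set of all voters, their common pairwise covariance is at most $\lambda/(n-1)$. Hence $\Var|T\cap D|\le|T|+\lambda|T|^2/(n-1)$, and
\[
\beta_T\le\omega(\theta|T|)+\frac{16\lambda}{\delta^2(n-1)}.
\]
The last term tends to zero because $4\alpha(f)(1-\alpha(f))\lambda/n\le\lambda\tau$. Use \eqref{eq:scale} with $\theta_0=1$ and $L=\log(1/(\lambda\tau))$. Both $\cE(\theta)$ and $(\lambda\tau)^\theta$ tend to zero.

In each case, letting $n\to\infty$ and then $\eta\to0$ in \eqref{eq:master} proves \eqref{eq:main}. \qed

\section{Proofs of Theorems \ref{th:attained} and \ref{th:threshold}}\label{ap:sharp}

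In all the constructions the votes are $X=\ep s$. The prior draws a uniform $\ep$ and, independently, a law for $s$, so it is unbiased. We write $X'=\ep s'$ for a second independent run of the same electorate.

\begin{proof}[Proof of Theorem \ref{th:attained}]
Fix a large odd $w$, and put $q=w^{-1/2}$ and $v=\delta/(1-q)\le1$. The prior declares each voter \emph{stubborn}, independently, with probability $q$. In a run of the election, each district $B$ draws an independent sign $\zeta_B$ from a fixed law with variance $v$. We set $s_i=1$ for stubborn voters and $s_i=\zeta_B$ for the other voters in $B$. The $v_i$ are independent with mean $\delta$, and $\Gamma$ is block diagonal with norm at most $w$. So the prior lies in $\cU_{mw}(\delta,w)$.

Let $Y_B,Y_B'\in\{-1,0,1\}$ be the contributions of district $B$ to $H(X)$ and $H(X')$. Then $\E Y_B=0$ and $\E Y_B^2=2^{1-w}$. If $\zeta_B'=\zeta_B$, then $Y_B'=Y_B$. The two signs differ with probability $v/2$, and in that case:
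\begin{itemize}
\item $Y_B'=Y_B$ if all voters in $B$ are stubborn;
\item $Y_B'=-Y_B$ if none is;
\item $Y_BY_B'=0$ otherwise.
\end{itemize}
Therefore $\E Y_BY_B'=2^{1-w}\rho_w$, where
\[
\rho_w=1-\frac v2+\frac v2\big(q^w-(1-q)^w\big)\longrightarrow1-\frac\delta2\qquad(w\to\infty).
\]

Let $A$ and $S^2$ be the mean and variance of $H(X)$ given the electorate. Under the prior, each is a sum of $m$ bounded i.i.d.\ terms. As $m\to\infty$, $A/\sqrt m$ converges in law to $\mathcal N(0,2^{1-w}\rho_w)$, and $S^2/m\to2^{1-w}(1-\rho_w)>0$ in probability. The competence of $F_{m,w}$ lies between $P(H>0)$ and $P(H\ge0)$. Given the electorate, the $Y_B$ are independent and bounded, so by the Berry--Esseen theorem both probabilities are $\Phi(A/S)+O(1/S)$. The competence thus converges in law to $V_{1/2,\rho_w}$.

For each $w$, choose an odd $m$ so large that $\Lambda_{mw}\ge w$ and that the law of the competence is within $1/w$ of this limit in the L\'evy metric. Now let $w\to\infty$.
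\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
Fix an odd integer $b>1/(c\log2)$, and let $\ell\to\infty$ through odd integers. Divide each district of size $w=b\ell$ into $b$ blocs of size $\ell$. Let $s$ be constant on blocs, with i.i.d.\ bloc signs of variance $\delta$. This gives a prior in $\cU_n(\delta,\ell)$. In both parts $m$ is of order $2^w$, so $\log n\sim w\log2$ and eventually $\ell\le c\log n$.

(i) Take $\delta=1$ and $m=\lceil2^w\log2\rceil$. Let $f_n=-1$ exactly when some district is unanimous for $-1$. This rule is monotone and transitive, and $\alpha(f_n)=(1-2^{-w})^m\to1/2$. A district can be unanimous for $-1$ in some run exactly when $\ep$ is constant on each of its blocs. That event has prior probability $2^{b-w}$. Hence
\[
\mu_n(M_{f_n}=1)=(1-2^{b-w})^m\longrightarrow2^{-2^b}>0.
\]

(ii) Take $m=2^{w-1}+1$ and $f_n=F_{m,w}$. We have $\bP(f_n(X)\ne f_n(X'))=2\E[M_{f_n}(1-M_{f_n})]$ and $\E M_{f_n}=1/2$. Two standard normal variables with correlation $\rho$ have opposite signs with probability $\arccos(\rho)/\pi$. So \eqref{eq:main} with $\Psi(x)=x^2$ would give
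\begin{equation}\label{eq:would}
\liminf_n\bP(f_n(X)\ne f_n(X'))\ge\frac{\arccos(1-\delta/2)}\pi.
\end{equation}

If the two outcomes differ, then either $H(X)\ne H(X')$, or $H(X)=0$ and the two simple majorities differ. The first event requires a district that is unanimous in one of the runs and contains a bloc whose sign changes. Its probability is at most
\[
m\cdot2\cdot2^{1-w}\cdot\frac{b\delta}2=b\delta+o(1).
\]

For the second event, the numbers of districts unanimous for $1$ and for $-1$ in $X$ converge to independent Poisson variables of mean $1/2$. Thus
\[
\bP(H(X)=0)\longrightarrow e^{-1}\sum_{j\ge0}\frac{4^{-j}}{(j!)^2}<\frac4{3e}<\frac12.
\]
Condition on which districts are unanimous in $X$ and on their votes in $X$. Their number is bounded in probability, so they contribute $o(\sqrt n)$ to both vote totals. Averaging over $\ep$ as well, the other districts contribute i.i.d.\ centered pairs, bounded by $w=o(\sqrt n)$. Each pair has variances $w+o(1)$ and covariance $(1-\delta)w+o(1)$, since the conditioning removes an event of probability $2^{1-w}$. By Lindeberg's theorem, the two majorities differ with conditional probability tending to $\arccos(1-\delta)/\pi$. Altogether,
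\[
\limsup_n\bP(f_n(X)\ne f_n(X'))\le b\delta+\frac{\arccos(1-\delta)}{2\pi}.
\]
As $\delta\to0$, this bound is asymptotic to $\sqrt{\delta/2}/\pi$, whereas the right side of \eqref{eq:would} is asymptotic to $\sqrt\delta/\pi$. So \eqref{eq:would} fails for small $\delta$.
\end{proof}

\end{document}
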